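\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Step}{\operatorname{Step}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title[Multilevel submatrix sampling]{Sparse least squares by multilevel submatrix sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
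We develop a randomized method for ridge regression that multiplies by sampled submatrices instead of whole rows or columns. Let $A$ have no zero row or column, let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, and let $\nnz_k(A)$ be the largest number of nonzeros in a $k\times k$ submatrix. For every regularization parameter $\lambda>0$, the expected cost per digit of accuracy in exact arithmetic is at most
\[
\nnz(A)+\max_k\ \nnz_k(A)\,\sigma_k/\sqrt{\lambda},
\]
up to polylogarithmic factors. No spectral information is required. The classical bound for conjugate gradient least squares (CGLS) has $\nnz(A)\sigma_1$ in place of the maximum. We prove a sharper form in terms of leverage scores. Given a lower bound on the nonzero spectrum, the method also solves minimum-norm least-squares problems and positive definite systems. For a nonsingular $n\times n$ matrix with incoherent singular subspaces and $\sigma_n$ known up to a constant factor, the bound becomes $\nnz(A)\,(\frac1n\sum_k\sqrt{\sigma_k/\sigma_n})^2$. Finally, we give matrices on which the method runs in nearly linear time, while randomized CGLS, Kaczmarz and accelerated coordinate descent, started from zero, need $\Omega(\nnz(A)^{5/4})$ expected operations under every i.i.d.\ sampling of rows and columns.
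\end{abstract}

\maketitle

\section{Introduction}

We consider the regularized least-squares problem
\begin{equation}\label{ridge}
\min_{x\in\R^d}\ \frac12\|Ax-b\|_2^2+\frac{\lambda}{2}\|x\|_2^2,\qquad A\in\R^{n\times d},\ b\in\R^n,\ \lambda>0,
\end{equation}
for a large sparse matrix $A$, together with its limit $\lambda=0$. The conjugate gradient least squares (CGLS) method \cite{HS} gains a digit of accuracy in $O(1+\sigma_1/\sqrt\lambda)$ iterations, and each iteration uses all $\nnz(A)$ nonzero entries.

Randomized methods try to keep this speed of convergence while using less of the matrix. The randomized CGLS (RCGLS) method of Zeng, Cai, Han and Xie \cite{ZCHX} is a recent example. For \eqref{ridge}, its authors observe that the two column blocks of
\begin{equation}\label{aug}
\widehat A=\begin{bmatrix}\sqrt\lambda I_n&A\\ A^\top&-\sqrt\lambda I_d\end{bmatrix}
\end{equation}
are orthogonal. The augmented system therefore splits into two problems, one solved by sampling columns and one by sampling rows, and they solve one of the two. Their work raises the question of how few entries an accelerated method has to use.

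Large singular values are what force an iterative method to take many steps. However, $k$ large singular values can be seen on about $k$ rows and $k$ columns. One may therefore hope to pay for $\sigma_k/\sqrt\lambda$ steps only on a $k\times k$ submatrix. We show that this is possible for all $k$ at once, up to polylogarithmic factors, if both blocks of \eqref{aug} are kept.

\subsection{Our contributions}
Let $A=U\Sigma V^\top$ be a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and set $\sigma_{r+1}=0$. We define
\begin{equation}\label{Psi}
\Psi(A):=\sum_{k=1}^r(\sigma_k-\sigma_{k+1})\Big(k+\sum_{(i,j):\,A_{ij}\ne0}\|U_{i,1:k}\|_2^2\,\|V_{j,1:k}\|_2^2\Big).
\end{equation}
The inner sum is the expected number of nonzeros that survive when each row and each column is kept independently, with probability equal to its rank-$k$ leverage score. Our results, all in exact arithmetic, are the following.

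\begin{enumerate}
\renewcommand{\labelenumi}{\arabic{enumi}.}
\item We propose the multilevel submatrix sampling (MSS) method. It rests on an exact identity that joins two extragradient steps into one step of twice the length; see Lemma \ref{lem:double}. Applied recursively on smaller and smaller submatrices, the identity loses only a constant factor in the stepsize over all levels together.

\item We prove that, given only $A$, $b$ and $\lambda$, the method solves \eqref{ridge} to relative accuracy $\varepsilon$ in
\begin{equation}\label{main}
\tO\Big(\big(\nnz(A)+\Psi(A)/\sqrt\lambda\big)\log(2/\varepsilon)\Big)
\end{equation}
expected operations; see Theorem \ref{thm:ridge}. Here $\Psi(A)$ may be replaced by $\max_k\nnz_k(A)\sigma_k$. Given a lower bound on the nonzero spectrum, we obtain corresponding results for the minimum-norm solution $A^\dagger b$ and for positive definite systems, the two problem classes left open in \cite[Section 6]{ZCHX}.

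\item We show that methods drawing i.i.d.\ sets of whole rows and columns cannot attain \eqref{main}. On a family of $\{0,\pm1\}$ matrices, MSS takes nearly linear time, whereas every method in the class defined in Section \ref{sec:lower} needs $\Omega(\nnz(A)^{5/4})$ expected operations. The class contains RCGLS with any distribution of coordinate blocks.
\end{enumerate}

The hidden polylogarithmic factors are large. These are complexity results, and we make no claim about practical speed.

\subsection{Related work}

\subsubsection{Row- and column-action methods}
The basic methods are randomized Kaczmarz \cite{SV} and randomized coordinate descent \cite{LL}. Ivanov and Zhdanov \cite{IZ} applied the Kaczmarz method to \eqref{aug}. Hefny, Needell and Ramdas \cite{HNR} showed that this wastes iterations and recommended working on one side only. Csiba and Richt\'arik \cite{CR} studied which side is better for sparse data.

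Accelerated coordinate descent \cite{LS,AQRY,NS} attains \eqref{main} with $\sum_j\nnz(A_{:,j})\|A_{:,j}\|_2$, or the same sum over the rows, in place of $\Psi(A)$. Agarwal et al.\ \cite{AKKLNS} improved the row bound by weighting each row with the square root of its leverage score. Proposition \ref{prop:Psi}(iii) bounds $\Psi(A)$ by such weighted sums, and Section \ref{sec:lower} shows that the gap can be polynomial. The entrywise methods of \cite{CJST,BKKS} also exploit small nonzero entries. We do not, so their bounds and ours are incomparable.

\subsubsection{Recursive preconditioning and averaged condition numbers}
For $A$ of full column rank, let $\bar\kappa_p=(\frac1d\sum_k(\sigma_k/\sigma_d)^p)^{1/p}$. The work closest to ours is that of Derezi\'nski and Sidford \cite{DS}. They solve least-squares problems in $\tO(\nnz(A)+d^2\bar\kappa_p)$ operations for every constant $p>1/2$, and for $p=1/2$ with a subpolynomial loss. They can also remove the $k$ largest singular values at an additional cost $\tO(k^\omega)$, where $\omega$ is the matrix multiplication exponent. We do not treat this removal; see \cite[Section 2.4]{Simons} for further work on it.

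We take from \cite{DS} the idea of shrinking both dimensions along a chain of growing scales. A primal--dual sketch with a fixed number of levels appears earlier in \cite{WLMKS}. The chain in \cite{DS} uses oblivious embeddings and the Woodbury formula, and its bound is never below $d^2$. Our recursion keeps the sparsity pattern and solves no inner linear system.

Problem 2.6 of \cite{Simons} asks for the smallest $p$ for which $n\times n$ systems can be solved in $\tO(n^2\bar\kappa_p)$ or in $\tO(\nnz(A)\bar\kappa_p)$ operations. For the second form it reports only partial results for uniformly sparse rows. Given $\sigma_n$ up to a constant factor, we obtain $p=1/2$ in the first form for all matrices, and in the second form for incoherent matrices; see Remark \ref{rem:avg}. We do not determine the smallest $p$.

\subsubsection{Extragradient steps and leverage scores}
The inequality that defines our steps is the relative error criterion of Solodov and Svaiter \cite{SoS}, specialized to a skew-symmetric operator. Averaging such steps goes back to Nemirovski \cite{Nem}, and nesting cheap steps inside expensive ones is the sliding idea of Lan and Ouyang \cite{LO}. Our sampling probabilities are a variant of ridge leverage scores \cite{CMM}, and the proof of Lemma \ref{lem:thin} adapts the usual analysis of sketched regression \cite{Sarlos}. We estimate the scores by random projection \cite{SpS} along a decreasing sequence of shifts, as in \cite{LMP,AKKLNS}.

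\subsection{Notations}
We write $A_{i,:}$ and $A_{:,j}$ for rows and columns, $A^\dagger$ for the pseudoinverse, and $\one$ for the all-ones vector. The largest number of nonzeros in a $k\times k$ submatrix of $A$ is $\nnz_k(A)$. For a positive semidefinite matrix $M$ we set $\langle x,y\rangle_M=x^\top My$ and $\|x\|_M^2=x^\top Mx$. Scalar functions act on symmetric matrices through their eigenvalues.

We assume throughout that $A$ has no zero row or column, so that $n+d\le2\nnz(A)$, and that $0<\varepsilon<1$. Exact operations on real numbers and biased coin flips have unit cost. The notation $\tO$ hides a fixed polynomial in $\log(n+d)$ and $\log(2+\|A\|_F/\sqrt\lambda)$. For a system with an $N\times N$ matrix $H+\lambda I$, it hides a fixed polynomial in $\log(2N)$ and $\log(2+\tr H/\lambda)$.

\subsection{Organization}
Section \ref{sec:mss} introduces the MSS method for skew-symmetric systems and proves its convergence. Section \ref{sec:impl} bounds its cost and computes the sampling probabilities. Section \ref{sec:app} treats ridge regression and related problems. Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:end} concludes.

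\section{Multilevel submatrix sampling}\label{sec:mss}

In this section we solve $Kz=c$, where $K\in\R^{m\times m}$ is skew-symmetric. We suppose that its singular values lie in $[\mu,2^L\mu]$ for some $\mu>0$ and some integer $L\ge1$. The solution is denoted by $z^*$.

\subsection{A doubling identity for extragradient steps}
Let $g=Kz-c=K(z-z^*)$. An extragradient step of length $h$ chooses a vector $u$ and moves from $z$ against the residual $g+Ku$ at the point $z+u$. Skew-symmetry gives $\langle z-z^*,g+Ku\rangle=-\langle g,u\rangle$. Hence
\begin{equation}\label{energy}
\|z-h(g+Ku)-z^*\|_2^2=\|z-z^*\|_2^2+h\,Q_I(h,g,u),
\end{equation}
where, for a nonnegative diagonal matrix $\Omega$, we define
\[
Q_\Omega(h,g,u):=2\langle g,u\rangle+h\|g+Ku\|_\Omega^2 .
\]
We want $Q_I\le0$ for a length $h$ of order $1/\mu$. The classical choice $u=-hg$ guarantees this only for $h\le1/\|K\|_2$.

Two facts lead to longer steps at low cost. First, if $u$ vanishes outside the support $S$ of $\Omega$, then $Q_\Omega$ involves only the submatrix $K_{S,S}$. Second, two steps can be joined without any loss.

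\begin{lemma}\label{lem:double}
Let $\eta>0$ and $g_1,u_1,u_2\in\R^m$. Set $w=-\eta\Omega(g_1+Ku_1)$, $g_2=g_1+Kw$ and $u=(u_1+u_2+w)/2$. Then
\[
Q_\Omega(2\eta,g_1,u)=\tfrac12Q_\Omega(\eta,g_1,u_1)+\tfrac12Q_\Omega(\eta,g_2,u_2).
\]
\end{lemma}

\begin{proof}
Let $f_\nu=g_\nu+Ku_\nu$ for $\nu=1,2$. Then $g_1+Ku=(f_1+f_2)/2$. By skew-symmetry,
\[
\langle g_1,u_2+w\rangle=\langle g_2-Kw,u_2+w\rangle=\langle g_2,u_2\rangle+\langle f_2,w\rangle=\langle g_2,u_2\rangle-\eta\langle f_1,f_2\rangle_\Omega .
\]
Therefore
\[
Q_\Omega(2\eta,g_1,u)=\langle g_1,u_1\rangle+\langle g_2,u_2\rangle-\eta\langle f_1,f_2\rangle_\Omega+\tfrac\eta2\|f_1+f_2\|_\Omega^2,
\]
and the cross terms cancel.
\end{proof}

\subsection{The MSS method}
We compute each of the two short steps on a smaller random submatrix, and continue recursively. For $0\le\ell\le L$, set
\[
\alpha_\ell=2^\ell\mu,\quad h_\ell=\frac{(1+1/L)^\ell}{12\alpha_\ell},\quad \delta=\frac1{100L^3},\quad T=2600L^3,\quad C=\frac{4}{\delta^2}\ln(16\,mT2^L).
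\]
Note that $h_\ell\alpha_\ell\le1/4$ and $h_{\ell+1}=(1+1/L)h_\ell/2$. The factor $1+1/L$ will pay for the sampling error.

Fix probabilities $1=p_{0,i}\ge p_{1,i}\ge\dots\ge p_{L,i}>0$ for each coordinate $i$. A \emph{weight of level $\ell$} is a diagonal matrix $\Omega$ with $\Omega_{ii}\in\{0,1/p_{\ell,i}\}$. A \emph{thinning} of $\Omega$ is the weight $\Omega'$ of level $\ell+1$ obtained by keeping each $i$ in the support of $\Omega$ independently with probability $p_{\ell+1,i}/p_{\ell,i}$. Thus $\E[\Omega']=\Omega$. The method is stated in Algorithms \ref{alg:step} and \ref{alg:mss}.

\begin{algorithm}[htpb]
\caption{The procedure $\Step(\ell,\Omega,g)$}\label{alg:step}
\begin{enumerate}
\item[1:] If $\ell=L$, return $-h_L\Omega g$.
\item[2:] Draw a thinning $\Omega_1$ of $\Omega$ and compute $u_1=\Step(\ell+1,\Omega_1,g)$.
\item[3:] Set $w=-\frac{h_\ell}{2}\,\Omega(g+Ku_1)$.
\item[4:] Draw an independent thinning $\Omega_2$ of $\Omega$ and compute $u_2=\Step(\ell+1,\Omega_2,g+Kw)$.
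\item[5:] Return $(u_1+u_2+w)/2$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[htpb]
\caption{Multilevel submatrix sampling (MSS)}\label{alg:mss}
\textbf{Input:} $K$, $c$, $\mu$, $L$, the probabilities $p_{\ell,i}$, and $\varepsilon$. Set $z=0$.
\begin{enumerate}
\item[1:] Set $z^0=z$. For $k=0,\dots,T-1$, compute
\[
g^k=Kz^k-c,\qquad u^k=\Step(0,I,g^k),\qquad z^{k+1}=z^k-\tfrac{h_0}{2}(g^k+Ku^k).
\]
\item[2:] If $\|Kz^T-c\|_2\le\frac12\|Kz-c\|_2$, accept this round and set $z=z^T$.
\item[3:] If $\|Kz-c\|_2>\varepsilon\|c\|_2$, start a new round at line 1.
\end{enumerate}
\textbf{Output:} $z$.
\end{algorithm}

\subsection{Convergence analysis}
Let $|K|=(K^\top K)^{1/2}$ and $J=K|K|^{-1}$. The matrix $J$ is orthogonal and commutes with every function of $|K|$. We define
\[
B_\ell:=\min\{|K|/\alpha_\ell,\,1\}^{1/2},\qquad \|u\|_{(\ell)}^2:=\alpha_\ell\|B_\ell u\|_2^2=u^\top\min\{|K|,\alpha_\ell\}\,u .
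\]
Then $B_0=I$ and $K=\alpha_LB_LJB_L$, and the norms $\|\cdot\|_{(\ell)}$ are nondecreasing in $\ell$.

\begin{assumption}\label{ass}
For all $i$ and $1\le\ell\le L$, we have $p_{\ell,i}\ge p_{\ell-1,i}/2$ and $p_{\ell,i}\ge\min\{1,C(B_\ell^2)_{ii}\}$.
\end{assumption}

We call a weight $\Omega$ of level $\ell$ \emph{good} if $\|B_\ell(\Omega-I)B_\ell\|_2\le\ell\delta$. The weight $I$ of level $0$ is good. The matrix $B_{\ell+1}$ is $B_\ell$ times a contraction that commutes with it. Hence a good weight of level $\ell$ satisfies
\begin{equation}\label{good}
\|B(\Omega-I)B\|_2\le\ell\delta\le\tfrac12\quad\text{and}\quad\|\Omega^{1/2}B\|_2^2\le\tfrac32
\end{equation}
for $B=B_\ell$ and, if $\ell<L$, for $B=B_{\ell+1}$. We use the matrix Bernstein inequality in the following form.

\begin{lemma}[\cite{Tropp}, Theorem 1.4]\label{lem:bern}
Let $X_i$ be finitely many independent symmetric $m\times m$ random matrices with $\E[X_i]=0$, $\|X_i\|_2\le R$ and $\|\sum_i\E[X_i^2]\|_2\le v$. Then, for $t>0$,
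\[
\Prob\Big(\Big\|\sum_iX_i\Big\|_2\ge t\Big)\le2m\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).
\]
\end{lemma}

The next lemma transfers a step from a submatrix to the matrix it was sampled from. The vector $u$ in it may depend on the sample in any way.

\begin{lemma}\label{lem:thin}
Suppose that Assumption \ref{ass} holds. Let $\Omega$ be a good weight of level $\ell<L$, and let $\Omega'$ be a thinning of it. Write $B=B_{\ell+1}$ and $\alpha=\alpha_{\ell+1}$, and let $\G$ be the event $\|B(\Omega'-\Omega)B\|_2\le\delta$.
\begin{enumerate}
\item[(i)] On $\G$ the weight $\Omega'$ is good, and $\Prob(\G^c)\le2^{-L}/(8T)\le\delta$.
\item[(ii)] Let $g$ be fixed, let $u$ be a bounded random vector, and set $f=g+Ku$. Then
\[
\E\big[1_\G\big(\|f\|_\Omega^2-\|f\|_{\Omega'}^2\big)\big]\le22\delta\,\E[1_\G\mathcal E],\qquad\text{where }\ \mathcal E:=\|f\|_\Omega^2+\alpha^2\|Bu\|_2^2 .
\]
\end{enumerate}
\end{lemma}

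\begin{proof}
Let $D=\Omega'-\Omega$ and $b_i=Be_i$. The entries $D_{ii}$ are independent and centered. Since $0\le\Omega'_{ii}\le2\Omega_{ii}$, we have $|D_{ii}|\le\Omega_{ii}\le1/p_{\ell+1,i}$. If $p_{\ell+1,i}=1$, then $D_{ii}=0$. Otherwise $p_{\ell+1,i}\ge C\|b_i\|_2^2$. In both cases
\begin{equation}\label{Dbound}
|D_{ii}|\,\|b_i\|_2^2\le1/C\quad\text{and}\quad D_{ii}^2\|b_i\|_2^2\le\Omega_{ii}/C .
\end{equation}

(i) By \eqref{good} and \eqref{Dbound}, Lemma \ref{lem:bern} applies to $BDB=\sum_iD_{ii}b_ib_i^\top$ with $R=1/C$ and $v=3/(2C)$. It gives $\Prob(\G^c)\le2m\,e^{-C\delta^2/4}=2^{-L}/(8T)$. On $\G$, the weight $\Omega'$ is good by \eqref{good} and the triangle inequality.

(ii) Let $\mathcal H$ be the span of the eigenvectors of $|K|$ with eigenvalue larger than $\alpha$, and let $P$ be the orthogonal projector onto $\mathcal H$. For $\phi\in\mathcal H$ we have $B\phi=\phi$, so \eqref{good} gives $\|\phi\|_2^2\le2\|\phi\|_\Omega^2$. Let $g_0$ minimize $\|\cdot\|_\Omega$ over $g+\mathcal H$. This vector is deterministic, and $\langle g_0,\phi\rangle_\Omega=0$ for all $\phi\in\mathcal H$. Since $K(I-P)=\alpha JB^2(I-P)$, we can write
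\[
f=g_0+\phi+B\psi,\qquad\phi=g-g_0+KPu\in\mathcal H,\qquad\psi=\alpha J(I-P)Bu\in\mathcal H^\perp .
\]
Here $\|\psi\|_2\le\alpha\|Bu\|_2$. By \eqref{good},
\begin{equation}\label{g0}
\|g_0\|_\Omega^2+\|\phi\|_\Omega^2=\|f-B\psi\|_\Omega^2\le2\|f\|_\Omega^2+3\|\psi\|_2^2\le3\mathcal E .
\end{equation}
Thus $f=g_0+B\xi$, where $\xi=\phi+\psi$ satisfies $\|\xi\|_2^2=\|\phi\|_2^2+\|\psi\|_2^2\le7\mathcal E$. On $\G$ it follows that
\begin{align*}
\|f\|_\Omega^2-\|f\|_{\Omega'}^2&=-g_0^\top Dg_0-2\xi^\top BDg_0-\xi^\top BDB\xi\\
&\le-g_0^\top Dg_0+\delta^{-1}\|BDg_0\|_2^2+14\delta\,\mathcal E .
\end{align*}
The first two terms do not involve $u$. Since $\E[D]=0$ and $|D_{ii}|\le\Omega_{ii}$,
\[
\E[-1_\G\,g_0^\top Dg_0]=\E[1_{\G^c}\,g_0^\top Dg_0]\le\delta\|g_0\|_\Omega^2 .
\]
By independence and \eqref{Dbound},
\[
\E\|BDg_0\|_2^2=\sum_i\E[D_{ii}^2]\,\|b_i\|_2^2\,(g_0)_i^2\le\|g_0\|_\Omega^2/C\le\delta^2\|g_0\|_\Omega^2 .
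\]
Finally, \eqref{g0} and $\Prob(\G)\ge3/4$ give $\|g_0\|_\Omega^2\le4\,\E[1_\G\mathcal E]$. The three contributions add up to at most $(4+4+14)\delta\,\E[1_\G\mathcal E]$.
\end{proof}

For the analysis only, we introduce a \emph{repaired} version of Algorithm \ref{alg:step}. Whenever a thinning of $\Omega$ falls outside the event $\G$, the corresponding recursive call with input $g'$ is skipped. Its output is replaced by the solution $u'$ of
\begin{equation}\label{implicit}
u'=-h_{\ell+1}\Omega(g'+Ku').
\end{equation}
This solution exists because $\Omega K$ has the same eigenvalues as the skew-symmetric matrix $\Omega^{1/2}K\Omega^{1/2}$. Started from a good weight, the repaired procedure only makes calls with good weights.

\begin{prop}\label{prop:step}
Suppose that Assumption \ref{ass} holds, and let $\kappa_\ell=1+L(L-\ell)$. For every good weight $\Omega$ of level $\ell$ and every $g$, the output $u$ of the repaired procedure satisfies
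\[
\E\big[Q_\Omega(h_\ell,g,u)+\|u\|_{(\ell)}^2/\kappa_\ell\big]\le0 .
\]
\end{prop}

\begin{proof}
We use downward induction on $\ell$. Let $\ell=L$ and $h=h_L$, so that $u=-h\Omega g$ and $\kappa_L=1$. We have $\langle g,K\Omega g\rangle_\Omega=0$, and \eqref{good} gives $\|\Omega^{1/2}K\Omega^{1/2}\|_2\le\frac32\alpha_L$. Hence
\[
Q_\Omega(h,g,u)=-h\|g\|_\Omega^2+h^3\|K\Omega g\|_\Omega^2\le-\tfrac{55}{64}h\|g\|_\Omega^2 .
\]
Moreover, $\|u\|_{(L)}^2\le\frac32\alpha_Lh^2\|g\|_\Omega^2\le\frac38h\|g\|_\Omega^2$. This proves the case $\ell=L$.

Now let $\ell<L$. Write $h=h_{\ell+1}$, $\eta=h_\ell/2$ and $\kappa=\kappa_{\ell+1}\in[1,L^2]$. For $\nu=1,2$, let $g_\nu$ and $u_\nu$ be the input and the output of the $\nu$-th recursive call, and let $f_\nu=g_\nu+Ku_\nu$. We condition on everything that happens before $\Omega_\nu$ is drawn, so that $g_\nu$ is fixed.

On $\G$, the induction hypothesis gives
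\[
\E\big[1_\G\big(Q_{\Omega_\nu}(h,g_\nu,u_\nu)+\|u_\nu\|_{(\ell+1)}^2/\kappa\big)\big]\le0 .
\]
On $\G^c$, equation \eqref{implicit} gives $\langle g_\nu,u_\nu\rangle=\langle f_\nu,u_\nu\rangle=-h\|f_\nu\|_\Omega^2$. There we have $Q_\Omega(h,g_\nu,u_\nu)=-h\|f_\nu\|_\Omega^2$, while $\|u_\nu\|_{(\ell+1)}^2\le\frac38h\|f_\nu\|_\Omega^2$ by \eqref{good}. Combining the two cases with Lemma \ref{lem:thin}(ii) and $h\alpha_{\ell+1}\le1/4$, we get
\[
\E\big[Q_\Omega(h,g_\nu,u_\nu)+\|u_\nu\|_{(\ell+1)}^2/\kappa\big]\le22\delta\,\E\big[h\|f_\nu\|_\Omega^2+\tfrac14\|u_\nu\|_{(\ell+1)}^2\big].
\]
We have $(1-22\delta)h\ge(1+1/L-44\delta)\eta\ge(1+\frac1{2L})\eta$. With $\theta=1/\kappa-6\delta>0$, this yields
\[
\E\big[Q_\Omega(\eta,g_\nu,u_\nu)+\tfrac{\eta}{2L}\|f_\nu\|_\Omega^2+\theta\|u_\nu\|_{(\ell)}^2\big]\le0,\qquad\nu=1,2 .
\]
Take full expectations and average over $\nu$. By Lemma \ref{lem:double} and convexity, $\bar u=(u_1+u_2)/2$ satisfies
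\begin{equation}\label{avg}
\E\big[Q_\Omega(h_\ell,g,u)+\tfrac{\eta}{4L}\|f_1\|_\Omega^2+\theta\|\bar u\|_{(\ell)}^2\big]\le0 .
\end{equation}

It remains to bound $u=\bar u+w/2$, where $w=-\eta\Omega f_1$. By \eqref{good} and $\alpha_\ell\eta\le1/8$,
\[
\|w/2\|_{(\ell)}^2\le\tfrac38\alpha_\ell\eta^2\|f_1\|_\Omega^2\le\tfrac{\eta}{16}\|f_1\|_\Omega^2 .
\]
The triangle and Cauchy--Schwarz inequalities then give
\[
\|u\|_{(\ell)}^2\le\Big(\frac1\theta+\frac L4\Big)\Big(\theta\|\bar u\|_{(\ell)}^2+\frac{\eta}{4L}\|f_1\|_\Omega^2\Big).
\]
Since $6\delta\kappa\le1/2$, we have $1/\theta\le\kappa+12\delta\kappa^2\le\kappa+L/2$. Thus $1/\theta+L/4\le\kappa+L=\kappa_\ell$, and \eqref{avg} completes the induction.
\end{proof}

We can now state the convergence result for Algorithm \ref{alg:mss}.

\begin{thm}\label{thm:conv}
Suppose that Assumption \ref{ass} holds. Conditionally on the past, each round of Algorithm \ref{alg:mss} is accepted with probability at least $1/2$. Hence the algorithm returns $z$ with $\|Kz-c\|_2\le\varepsilon\|c\|_2$ after at most $2\lceil\log_2(1/\varepsilon)\rceil$ rounds in expectation.
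\end{thm}

\begin{proof}
First consider a round that uses the repaired procedure. Let $e^k=z^k-z^*$ and $\eta=h_0/2=1/(24\mu)$. Since $g^k+Ku^k=K(e^k+u^k)$, we have
\[
Q_I(\eta,g^k,u^k)\le Q_I(h_0,g^k,u^k)-\eta\mu^2\|e^k+u^k\|_2^2 .
\]
By \eqref{energy}, Proposition \ref{prop:step} and $\|u\|_{(0)}^2=\mu\|u\|_2^2$,
\begin{align*}
\E\big[\|e^{k+1}\|_2^2\mid z^k\big]&\le\|e^k\|_2^2-\E\Big[\frac{\|u^k\|_2^2}{24\kappa_0}+\frac{\|e^k+u^k\|_2^2}{576}\ \Big|\ z^k\Big]\\
&\le\Big(1-\frac1{24\kappa_0+576}\Big)\|e^k\|_2^2\le\Big(1-\frac1{624L^2}\Big)\|e^k\|_2^2 .
\end{align*}
The second inequality follows from $\|e^k\|_2\le\|u^k\|_2+\|e^k+u^k\|_2$ and Cauchy--Schwarz. Consequently,
\[
\E\|Ke^T\|_2^2\le4^L\exp\big(-T/(624L^2)\big)\|Ke^0\|_2^2\le\tfrac1{16}\|Ke^0\|_2^2 .
\]
By Markov's inequality, the repaired round is rejected with probability at most $1/4$.

A round draws fewer than $T2^{L+1}$ thinnings. By Lemma \ref{lem:thin}(i), a repair occurs with probability at most $1/4$. If none occurs, the actual round and the repaired round coincide.
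\end{proof}

\section{Efficient implementation for sparse data}\label{sec:impl}

We apply the MSS method to $(H+\lambda I)x=y$, where $H\in\R^{N\times N}$ is positive semidefinite and $\lambda>0$. We allow two forms of input, each with a set $E$ of index pairs.
\begin{enumerate}
\item[(R)] The matrix $A$ is given, $N=n+d$, $H=\diag(AA^\top,A^\top A)$, and $E=\{(i,n+j):A_{ij}\ne0\}$.
\item[(P)] The nonzero entries of $H$ are given, and $E=\{(i,j):i<j,\ H_{ij}\ne0\}$.
\end{enumerate}
For $t\ge0$, let $\pi_i(t)$ be the $i$-th diagonal entry of the spectral projector of $H^{1/2}$ for the interval $(t,\infty)$. We define
\[
\Phi:=\tr H^{1/2}+\sum_{(i,j)\in E}\int_0^\infty\pi_i(t)\pi_j(t)\,dt .
\]

\begin{thm}\label{thm:general}
In both cases, there is a randomized algorithm that, given the input matrix, $\lambda$, $y$ and $\varepsilon$, returns $x$ with $\|(H+\lambda I)x-y\|_2\le\varepsilon\|y\|_2$. Its expected number of operations is
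\begin{equation}\label{cost}
\tO\Big(\big(N+|E|+\Phi/\sqrt\lambda\big)\log(2/\varepsilon)\Big).
\end{equation}
\end{thm}

Set $\mu=\sqrt\lambda$, and let $L$ be the least positive integer with $2^L\mu\ge2\sqrt{\tr H}$. We use
\[
K=\begin{bmatrix}0&F\\-F&0\end{bmatrix},\qquad F=\widehat A\ \text{ in case (R)},\qquad F=(H+\lambda I)^{1/2}\ \text{ in case (P)}.
\]
In both cases $F$ is symmetric and $F^2=H+\lambda I$. In case (R), this is the block orthogonality noted in \cite{ZCHX}. Hence $|K|$ consists of two copies of $(H+\lambda I)^{1/2}$, and the singular values of $K$ lie in $[\mu,2^L\mu]$.

We will choose probabilities $p_{\ell,i}$ for $i\le N$. For the second block we take $p_{\ell,N+i}=p_{\ell,i}$ in case (R), and $p_{\ell,N+i}=1$ in case (P).

\subsection{Proof of Theorem \ref{thm:general}}
The proof uses two lemmas. The first shows that a recursive call performs no full-dimensional operation, and that the square root in case (P) is never formed.

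\begin{lemma}\label{lem:cost}
A round of Algorithm \ref{alg:mss} can be carried out in $O(TW)$ expected operations, where
\[
W=\sum_{\ell=0}^L2^\ell\Big(1+\sum_{i=1}^Np_{\ell,i}+\sum_{(i,j)\in E}p_{\ell,i}\,p_{\ell,j}\Big).
\]
In case (P), an iterate $(a,Fx)$ is stored as the pair $[a,x]$.
\end{lemma}

\begin{proof}
\textbf{Case (R).} Let $S$ be the support of $\Omega$. By induction, $\Step(\ell,\Omega,g)$ reads only $g_S$ and returns a vector supported in $S$. We pass to it $g_S$ and the list of nonzeros of $K_{S,S}$. Apart from its recursive calls, it then takes $O(1+|S|+\nnz(K_{S,S}))$ operations. This includes drawing the thinnings and extracting the two smaller submatrices. Each pair in $E$ gives four nonzeros of $K$, and the diagonal of $\widehat A$ gives at most $|S|$ nonzeros of $K_{S,S}$.

\textbf{Case (P).} Let $M=H+\lambda I$, and let $S$ be the support of $\Omega$ in the first block. In terms of pairs,
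\[
K[a,x]=[Mx,-a],\qquad\|[a,x]\|_2^2=\|a\|_2^2+x^\top Mx,
\]
and $\Omega$ acts on the first component only. A call with input $g=[a,x]$ receives $a_S$, $(Mx)_S$ and $M_{S,S}$. Let $\mathcal V$ be the space of pairs $v=[a',\gamma x+x']$, where $\gamma\in\R$ and $a',x'$ are supported in $S$. We store such a pair as $(a',\gamma,x')$.

We claim that the call returns an element of $\mathcal V$. This is clear at level $L$. For $v\in\mathcal V$ we have
\[
g+Kv=[a+\gamma Mx+Mx',\ x-a'] .
\]
Thus $\Omega(g+Kv)$ lies in $\mathcal V$. By induction, so does the output of a recursive call with input $g+Kv$, and the claim follows. Both $\Omega(g+Kv)$ and the data for such a call are obtained from products with $M_{S,S}$. The call therefore takes $O(1+|S|+\nnz(M_{S,S}))$ operations, apart from its recursive calls.

In both cases, one iteration makes $2^\ell$ calls of level $\ell$. In each of them, the coordinates $i$ belong to $S$ independently with probabilities $p_{\ell,i}$. Taking expectations gives the result.
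\end{proof}

We next construct the probabilities. For $1\le k<L$, let
\[
R_k=H(H+\alpha_k^2I)^{-1}=I-\alpha_k^2(H+\alpha_k^2I)^{-1},\qquad\tau_{k,i}=\|R_ke_i\|_2^2 .
\]
We call an estimate $\hat\tau_{k,i}$ \emph{valid} if $\tau_{k,i}\le\hat\tau_{k,i}\le16\tau_{k,i}+12\cdot2^{-L}$.

\begin{lemma}\label{lem:prob}
The conclusion of Theorem \ref{thm:general} holds if valid estimates $\hat\tau_{k,i}$ are given for all $1\le k<L$ and $i\le N$.
\end{lemma}

\begin{proof}
Define
\[
t_{\ell,i}=\frac1{\alpha_\ell}\Big(3\mu+4\sum_{1\le k<\ell}\alpha_k\hat\tau_{k,i}\Big),\qquad p_{0,i}=1,\qquad p_{\ell,i}=\min\{p_{\ell-1,i},\,Ct_{\ell,i}\},
\]
and let $a_{\ell,i}=\int_0^{\alpha_\ell}\pi_i(t)\,dt=(\min\{H^{1/2},\alpha_\ell\})_{ii}$. We claim that
\begin{equation}\label{sandwich}
\alpha_\ell(B_\ell^2)_{ii}\le\mu+a_{\ell,i}\le\alpha_\ell t_{\ell,i}\le256(\mu+a_{\ell,i}).
\end{equation}
The first inequality follows from $\min\{\sqrt{s^2+\mu^2},\alpha_\ell\}\le\mu+\min\{s,\alpha_\ell\}$ for $s\ge0$.

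For the other two, note that $\tau_{k,i}=\varphi_k(H^{1/2})_{ii}$ with $\varphi_k(s)=s^4/(s^2+\alpha_k^2)^2$. This function satisfies $\frac14\,1_{s>\alpha_k}\le\varphi_k(s)\le\min\{1,s^2/\alpha_k^2\}$. Summing geometric series gives
\[
\min\{s,\alpha_\ell\}\le2\mu+\sum_{1\le k<\ell}\alpha_k1_{s>\alpha_k},\qquad\sum_{1\le k<\ell}\alpha_k\min\Big\{1,\frac{s^2}{\alpha_k^2}\Big\}\le4\min\{s,\alpha_\ell\}.
\]
We apply these inequalities to $H^{1/2}$ and use $\sum_{k<L}\alpha_k2^{-L}\le\mu$. This proves \eqref{sandwich}.

Since $t_{\ell,i}\ge t_{\ell-1,i}/2$ and $p_{\ell-1,i}\le Ct_{\ell-1,i}$, we have $p_{\ell,i}\ge p_{\ell-1,i}/2$. Since $(B_\ell^2)_{ii}$ is nonincreasing in $\ell$, induction and \eqref{sandwich} give $p_{\ell,i}\ge\min\{1,C(B_\ell^2)_{ii}\}$. Thus Assumption \ref{ass} holds.

We now bound $W$. The functions $\pi_i$ are nonincreasing, so Chebyshev's integral inequality gives $a_{\ell,i}a_{\ell,j}\le\alpha_\ell\int_0^\infty\pi_i\pi_j\,dt$. Using \eqref{sandwich} and $\mu,a_{\ell,i},a_{\ell,j}\le\alpha_\ell$, we obtain
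\[
2^\ell p_{\ell,i}p_{\ell,j}\le(256C)^2\,\frac{(\mu+a_{\ell,i})(\mu+a_{\ell,j})}{\mu\alpha_\ell}\le(256C)^2\Big(3+\frac1\mu\int_0^\infty\pi_i\pi_j\,dt\Big).
\]
Similarly, $2^\ell\sum_ip_{\ell,i}\le256C(N+\tr H^{1/2}/\mu)$. By the choice of $L$, we also have $2^\ell\le2+4\tr H^{1/2}/\mu$. Hence $W=O(LC^2(N+|E|+\Phi/\mu))$.

By Theorem \ref{thm:conv} and Lemma \ref{lem:cost}, we can solve $Kz=(y,0)$ to relative residual $\varepsilon$ at the expected cost \eqref{cost}. In case (P), the output $[a,x]$ satisfies $\|(H+\lambda I)x-y\|_2\le\varepsilon\|y\|_2$, as required.

In case (R), the second block of the output approximately solves a system with $\widehat A$. We do this twice, with tolerance $\varepsilon'=2^{-L}\varepsilon/3$. This gives $v$ and $x$ with $\|\widehat Av-y\|_2\le\varepsilon'\|y\|_2$ and $\|\widehat Ax-v\|_2\le\varepsilon'\|v\|_2$. Since $\|v\|_2\le2\|y\|_2/\mu$, we get $\|\widehat A^2x-y\|_2\le(2^{L+1}+1)\varepsilon'\|y\|_2\le\varepsilon\|y\|_2$.
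\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
It remains to compute valid estimates. Draw $q=\lceil24\ln(16NL)\rceil$ independent uniform vectors $\zeta_1,\dots,\zeta_q\in\{\pm1\}^N$. By \cite{Ach}, for each fixed vector $v$, the average $\frac1q\sum_\nu\langle v,\zeta_\nu\rangle^2$ lies in $[\frac12\|v\|_2^2,\frac32\|v\|_2^2]$ with probability at least $1-2e^{-q/24}$. Hence, with probability at least $7/8$,
\begin{equation}\label{JL}
\tfrac12\tau_{k,i}\le\tilde\tau_{k,i}:=\frac1q\sum_{\nu=1}^q(R_k\zeta_\nu)_i^2\le2\tau_{k,i}\qquad\text{for all $k$ and $i$}.
\end{equation}
We condition on vectors $\zeta_\nu$ for which \eqref{JL} holds, and treat $k=L-1,\dots,1$ in turn.

Apply Lemma \ref{lem:prob} with $(\alpha_k^2,L-k)$ in place of $(\lambda,L)$. It needs only the estimates with indices $k+1,\dots,L-1$, which are already available, and its cost bound is at most \eqref{cost}. We use it to solve $(H+\alpha_k^2I)x_\nu=\zeta_\nu$ to relative residual $(2^LN)^{-1/2}$. Then $\zeta_\nu-\alpha_k^2x_\nu$ is within distance $2^{-L/2}$ of $R_k\zeta_\nu$. Set
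\[
\bar\tau_{k,i}=\frac1q\sum_{\nu=1}^q(\zeta_\nu-\alpha_k^2x_\nu)_i^2,\qquad\hat\tau_{k,i}=4(\bar\tau_{k,i}+2^{-L}).
\]
The square roots of $\bar\tau_{k,i}$ and $\tilde\tau_{k,i}$ differ by at most $2^{-L/2}$. Therefore $2\tilde\tau_{k,i}\le\hat\tau_{k,i}\le8\tilde\tau_{k,i}+12\cdot2^{-L}$, and the new estimates are valid by \eqref{JL}.

After these $q(L-1)$ solves, one more application of Lemma \ref{lem:prob} gives $x$. The conditional expected cost is at most some $\mathcal T$ of the order \eqref{cost}. By Markov's inequality, the whole procedure ends within $8\mathcal T$ operations with probability at least $(7/8)^2>3/4$. Whenever it ends, its output is correct, because Algorithm \ref{alg:mss} tests the residual. We run independent copies with operation budgets $1,2,4,\dots$ until one of them ends. The expected total cost is $O(\mathcal T\sum_{j\ge0}2^j4^{-j})=O(\mathcal T)$.
\end{proof}

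\section{Application to ridge regression and related problems}\label{sec:app}

We can now prove the main result.

\begin{thm}\label{thm:ridge}
Let $x^*$ be the solution of \eqref{ridge}. Given $A$, $b$, $\lambda>0$ and $\varepsilon$, one can compute $x$ with
\[
\|x-x^*\|_{A^\top A+\lambda I}\le\varepsilon\|x^*\|_{A^\top A+\lambda I}
\]
in $\tO\big((\nnz(A)+\Psi(A)/\sqrt\lambda)\log(2/\varepsilon)\big)$ expected operations.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:general} in case (R), with $y=(0,A^\top b)$ and tolerance $2^{-L}\varepsilon$, and keep the last $d$ coordinates. The matrix $A^\top A+\lambda I$ has condition number at most $4^L$, so the residual bound implies the stated error bound.

For $\sigma_{k+1}\le t<\sigma_k$, we have $\pi_i(t)=\|U_{i,1:k}\|_2^2$ and $\pi_{n+j}(t)=\|V_{j,1:k}\|_2^2$. Moreover, $\tr H^{1/2}=2\sum_kk(\sigma_k-\sigma_{k+1})$. Hence $\Phi\le2\Psi(A)$.
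\end{proof}

The next proposition expresses the bound in more familiar terms. We call $A$ \emph{$\chi$-incoherent} if $\|U_{i,1:k}\|_2^2\le\chi k/n$ and $\|V_{j,1:k}\|_2^2\le\chi k/d$ for all $i,j$ and all $k$ with $\sigma_k>\sigma_{k+1}$.

\begin{prop}\label{prop:Psi}
The quantity $\Psi(A)$ satisfies the following bounds.
\begin{enumerate}
\item[(i)] For every $\mu>0$, $\ \Psi(A)\le2\mu\nnz(A)+2\ln(1+\sigma_1/\mu)\max_k\nnz_k(A)\sigma_k$.
\item[(ii)] $\Psi(A)\le2(\sum_k\sqrt{\sigma_k})^2$. If $A$ is $\chi$-incoherent, then $\Psi(A)\le2\chi^2\frac{\nnz(A)}{nd}(\sum_k\sqrt{\sigma_k})^2$.
\item[(iii)] $\Psi(A)\le2\sum_i\nnz(A_{i,:})\,\|U_{i,:}\|_2\|A_{i,:}\|_2\le2\nnz(A)\sigma_1$, and likewise for the columns.
\end{enumerate}
\end{prop}

\begin{proof}
Let $s_k$ denote the sum over $(i,j)$ in \eqref{Psi}.

(i) The vector $(\|U_{i,1:k}\|_2^2)_i$ has entries in $[0,1]$ that sum to $k$. It is therefore a convex combination of indicator vectors of $k$-element sets, and the same holds for $V$. By bilinearity, $s_k\le\nnz_k(A)$. Also $k\le\nnz_k(A)$ for $k\le r$, since $A$ has a nonsingular $k\times k$ submatrix. Let $k(t)$ be the number of singular values larger than $t$. Then $\Psi(A)\le2\int_0^{\sigma_1}\nnz_{k(t)}(A)\,dt$. For $t\le\mu$, we bound the integrand by $\nnz(A)$. For $t>\mu$, we use $t<\sigma_{k(t)}$ to bound it by $t^{-1}\max_k\nnz_k(A)\sigma_k$.

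(ii) Let $\Lambda=(\sum_k\sqrt{\sigma_k})^2$ and $\Gamma=\sum_k\sigma_k=\sum_kk(\sigma_k-\sigma_{k+1})$. We have $\Gamma\le\Lambda$ and
\[
\sum_kk^2(\sigma_k-\sigma_{k+1})=\sum_{k,l}\min\{\sigma_k,\sigma_l\}\le\Lambda .
\]
The first claim follows from $s_k\le k^2$.

In the incoherent case, put $\beta=\chi^2\nnz(A)/(nd)$. Then $s_k\le\beta k^2$ whenever $\sigma_k>\sigma_{k+1}$, so it suffices to show $\Gamma\le\beta\Lambda$. From $A_{ij}=\sum_k(\sigma_k-\sigma_{k+1})\langle U_{i,1:k},V_{j,1:k}\rangle$ we get $|A_{ij}|\le\chi\Gamma/\sqrt{nd}$. Hence $\|A\|_F^2\le\beta\Gamma^2$. H\"older's inequality gives $\Gamma^3\le\Lambda\|A\|_F^2$, and thus $\Gamma\le\beta\Lambda$.

(iii) We have $k+s_k\le2\sum_i\nnz(A_{i,:})\|U_{i,1:k}\|_2^2$. By Cauchy--Schwarz,
\[
\sum_k(\sigma_k-\sigma_{k+1})\|U_{i,1:k}\|_2^2=\sum_k\sigma_kU_{ik}^2\le\|U_{i,:}\|_2\|A_{i,:}\|_2\le\sigma_1 .\qedhere
\]
\end{proof}

\begin{remark}
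For most sparsity patterns, $\nnz_k(A)$ is small whatever the values of the entries are. Suppose that each position is allowed to be nonzero independently with probability $\rho$. A binomial variable exceeds $t$ with probability at most $2^{-t}$ once $t$ is at least six times its mean. There are at most $(n+d)^{2k}$ submatrices of order $k$. Hence, with probability at least $1-1/(n+d)$,
\[
\nnz_k(A)\le6\rho k^2+4k\log_2(n+d)
\]
for all $k$ and all matrices $A$ supported on the pattern. In contrast, $k$ whole rows of the pattern contain about $\rho dk$ positions.
\end{remark}

We now turn to problems without regularization.

\begin{cor}\label{cor:ls}
Let $A$ have any rank, and let a number $0<\mu\le\sigma_r$ be given. One can compute $x$ with $\|x-A^\dagger b\|_2\le\varepsilon\|A^\dagger b\|_2$ in $\tO\big((\nnz(A)+\Psi(A)/\mu)\log^2(2/\varepsilon)\big)$ expected operations, where $\tO$ refers to $\lambda=\mu^2$.
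\end{cor}

\begin{proof}
Let $M=A^\top A+\mu^2I$, $t=\lceil\log_2(2/\varepsilon)\rceil$ and $x^0=0$. For $k<t$, use Theorem \ref{thm:general} to solve $Mx^{k+1}=A^\top b+\mu^2x^k$ to relative residual $\varepsilon'=\varepsilon/(2t(4^L+3))$. The errors $e^k=x^k-A^\dagger b$ satisfy
\[
e^{k+1}=\mu^2M^{-1}e^k+\xi^k,\qquad\|\xi^k\|_2\le\varepsilon'\big(4^L\|A^\dagger b\|_2+\|x^k\|_2\big).
\]
The matrix $\mu^2M^{-1}$ has norm at most $1$. On its invariant subspace $\operatorname{Range}(A^\top)$, which contains $e^0$, it has norm at most $1/2$. By induction, $\|e^k\|_2\le(2^{-k}+k\varepsilon/(2t))\|A^\dagger b\|_2$ and $\|x^k\|_2\le3\|A^\dagger b\|_2$ for $k\le t$. We return $x^t$.
\end{proof}

\begin{remark}\label{rem:avg}
Let $A$ be a nonsingular $n\times n$ matrix, with $\sigma_n$ known up to a constant factor. By Corollary \ref{cor:ls} and Proposition \ref{prop:Psi}(ii), the system $Ax=b$ can be solved in $\tO(n^2\bar\kappa_{1/2}\log^2(2/\varepsilon))$ expected operations. If $A$ is $\chi$-incoherent, the cost is
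\[
\tO\big(\chi^2\nnz(A)\,\bar\kappa_{1/2}\log^2(2/\varepsilon)\big).
\]
For example, every convolution matrix on a finite group is $1$-incoherent. Indeed, the spectral projectors of $AA^\top$ and $A^\top A$ commute with the translations and so have constant diagonal.
\end{remark}

\begin{cor}\label{cor:psd}
Let $M$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and let a number $0<\lambda\le\lambda_N$ be given. One can compute $x$ with $\|Mx-y\|_2\le\varepsilon\|y\|_2$ in
\[
\tO\Big(\big(\nnz(M)+\max_k\ \nnz_k(M)\sqrt{\lambda_k/\lambda}\,\big)\log(2/\varepsilon)\Big)
\]
expected operations.
\end{cor}

\begin{proof}
Use case (P) with $H=M-\lambda I$. We have $\Phi=\int_0^\infty(\sum_i\pi_i+\sum_{E}\pi_i\pi_j)\,dt$. If exactly $k\ge1$ eigenvalues of $H^{1/2}$ exceed $t$, then $t<\sqrt{\lambda_k}$. As in Proposition \ref{prop:Psi}(i), the integrand is then at most $2\nnz_k(M)$. We split the integral at $\sqrt\lambda$ as in that proof.
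\end{proof}

\section{Comparison to row- and column-action methods}\label{sec:lower}

Proposition \ref{prop:Psi} compares upper bounds. We now prove that sampling both sides can be polynomially faster than i.i.d.\ sampling of whole rows and columns.

View the rows and columns of $A$ as the vertices of a bipartite graph whose edges are the nonzero entries. A \emph{line method} draws i.i.d.\ sets $\mathcal J_1,\mathcal J_2,\dots$ of rows and columns. Their distribution may depend on $A$, $b$ and $\lambda$. Iteration $k$ is charged the number of nonzeros of each member of $\mathcal J_k$. Let $\mathcal R_0$ be the support of $b$. Let $\mathcal R_k$ consist of the vertices reachable from $\mathcal R_{k-1}$ along at most two edges, each with an endpoint in $\mathcal J_k$. The only requirement on the method is that its iterate $x^k$ is supported in $\mathcal R_k$.

Stepsizes and momentum parameters are unrestricted. When started from zero, the following are line methods: CGLS, randomized Kaczmarz on \eqref{aug}, accelerated primal or dual coordinate descent, and both options of RidgeRCGLS \cite{ZCHX} with coordinate block sketches. Each of them multiplies once by the sampled rows or columns and once by their transpose, and otherwise forms linear combinations.

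\begin{thm}\label{thm:lower}
Let $s\ge4$ be an integer, let $Z$ be the cyclic shift matrix of order $q=s^2$, and let $\one\in\R^s$. Set
\[
A=(I-Z)\otimes\one\one^\top,\qquad b=e_1\otimes\one,\qquad\lambda=s^{-2},
\]
so that $\nnz(A)=2s^4$. The algorithm of Theorem \ref{thm:ridge} reaches relative accuracy $\varepsilon=1/s$ in $\tO(\nnz(A))$ expected operations. Every line method needs expected cost at least $s^5/144$ to reach this accuracy, and CGLS needs $\Omega(s^6)$ operations.
\end{thm}

\begin{proof}
The ranges of $A$ and $A^\top$ lie in $\R^q\otimes\one$, so all leverage scores are at most $1/s$. Also $r\le q$ and $\sigma_1\le2s$. Hence $\Psi(A)\le2s(q+2s^4/s^2)=6s^3$, and $\Psi(A)/\sqrt\lambda\le3\nnz(A)$. This proves the upper bound.

For the lower bound, we first show that an accurate solution has a widely spread residual. Let $f(x)=\|Ax-b\|_2^2+\lambda\|x\|_2^2$, so that $f(x)-f(x^*)=\|x-x^*\|_{A^\top A+\lambda I}^2$. We take $(Z\xi)_t=\xi_{t-1}$, with indices modulo $q$. The vector with entries $\xi_t=1-t/q$, $1\le t\le q$, satisfies $(I-Z)\xi=e_1-\one/q$. Therefore $f(x^*)\le f(\xi\otimes\one/s)\le2/s$.

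Since $\|x^*\|_{A^\top A+\lambda I}^2\le f(0)=s$, every $x$ of relative accuracy $1/s$ has $\|b-Ax\|_2^2\le3/s$. The columns of $A$ sum to zero, so the entries of $b-Ax$ sum to $s$. By Cauchy--Schwarz, $b-Ax$ has at least $s^3/3$ nonzero entries.

The graph of $A$ is a cycle of $2q$ groups of $s$ vertices, alternately rows and columns, in which consecutive groups are completely joined. The groups that meet $\mathcal R_k$ form an arc, of length $X_k$ say, and $X_0=1$. The residual $b-Ax^k$ is supported in this arc extended by one group at each end, hence in at most $(X_k+3)/2$ row groups. The required accuracy is therefore not reached before the stopping time $\tau=\min\{k:X_k\ge2q/3-3\}$.

Let $\nu=\E|\mathcal J_1|$. We may assume that $\nu>0$ and that $\tau$ is almost surely finite, since otherwise the method fails with positive probability. A group can join the arc in iteration $k$ only if $\mathcal J_k$ meets it or one of its two neighbors. The probabilities of these events sum over all groups to at most $3\nu$. Call a group \emph{slow} if its probability is at most $18\nu/q$. At most $q/6$ groups are not slow. By time $\tau$, at least $2q/3-4-q/6\ge q/4$ slow groups have joined the arc.

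In one iteration at most four groups can join, and these candidates are determined by the past. The conditional expected number of slow groups that join is thus at most $72\nu/q$. Summing up to time $\tau$ gives $\E[\tau]\ge q^2/(288\nu)$. Every row and every column has $2s$ nonzeros. By Wald's identity, the expected cost is at least $2s\nu\,\E[\tau]\ge s^5/144$.

Finally, $\tau\ge(2q/3-4)/4$ always holds, and each CGLS iteration costs at least $2s^4$.
\end{proof}

\begin{remark}
On this family, the bound of \cite{AKKLNS} is of order $s^5$, those of \cite{AQRY,NS,CJST} are of order $s^{11/2}$, and that of \cite{DS} is at least $d^2=s^6$. Our bound is $\tO(s^4)$. The lower bound concerns line methods only. It does not cover adaptive or cyclic selection, dense sketches, exact block solves, or solvers that use the Kronecker structure of the example.
\end{remark}

\section{Concluding remarks}\label{sec:end}

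We have shown that, in exact arithmetic and up to polylogarithmic factors, ridge regression needs to pay for the $k$-th singular value only on a $k\times k$ submatrix. The block orthogonality of the augmented matrix, which is used in \cite{ZCHX} to separate rows from columns, here lets both be sampled at the same time. Given a lower bound on the nonzero spectrum, the same recursion computes minimum-norm least-squares solutions and solves positive definite systems.

Several questions remain open. We have not optimized the logarithmic factors or studied rounding errors. Our bound does not capture the superlinear convergence of CGLS on clustered spectra, and one could try to recover it by adding conjugacy between the steps of each level. It would also be of interest to know whether $\Psi(A)/\sqrt\lambda$ is a worst-case lower bound for a natural class of methods that multiply by submatrices.

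\end{document}
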